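\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{observation}{Observation}
\newtheorem*{equipartition}{Equipartition Theorem}
\newcommand{\envy}{\mathcal{E}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\proj}{proj}

\title{Fair Multi-Stage Assignment:\\ Tight Worst-Case Bounds on Swaps and Cost}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies the assignment of node-disjoint paths to $n$ agents in a fully connected graph with $K$ stages and edge weights in $[0,M]$. Vibulan J, Dhamal and Jain showed that $O(n\log(K/\alpha))$ swaps turn a minimum cost assignment into one with envy at most $(2+\alpha)M$, for $\alpha>0$, with a cost of fairness of the same order. We show that, for every $\alpha\ge0$, this envy is attainable with at most $n-1$ swaps and a cost of fairness of at most
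\[
1+\frac{2(n-1)}{2+(n-1)\alpha}.
\]
For every $n$ and $\alpha$, both bounds are optimal in the worst case over graphs with any number of stages. The proof rounds a convex equipartition of a disk without loss in envy. For $\alpha>0$, we compute such an assignment in time polynomial in $n$, $K$ and $1/\alpha$. For $\alpha=0$, the time is quasi-polynomial, and it is polynomial for polynomially bounded integer weights. We also give an elementary, strongly polynomial algorithm that attains the same bounds on envy and cost for every $\alpha\ge0$, but may use more swaps.
\end{abstract}

\section{Introduction}

In many production and routing systems, each job passes through a fixed sequence of stages and needs its own facility in each of them. Such a system is modelled by a fully connected multi-stage (FCMS) graph. Its nodes are the facilities, and its edge weights are the costs of moving between consecutive stages. Each of $n$ agents receives a path through all $K$ stages, and no node is shared.

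The cheapest assignment can place nearly the whole cost on one agent. For example, a manufacturer with one slow production line may keep a single client's order on that line throughout, because transfers are expensive. A natural repair is a \emph{swap}, in which two agents exchange their paths from some stage onwards. Each swap disturbs the plan and can add $2M$ to its cost, where $M$ is the maximum edge weight. We therefore ask how many swaps, and how much extra cost, are needed to control the \emph{envy}, which is the largest difference between two agents' costs.

Vibulan J, Dhamal and Jain \cite{VDJ} introduced this problem and showed that envy below $2M$ cannot be guaranteed. For $\alpha>0$, their \emph{DC-Balance} algorithm reaches envy $(2+\alpha)M$ after $O(n\log(K/\alpha))$ swaps. Its cost of fairness ($CoF$), the factor by which the total cost grows, is also $O(n\log(K/\alpha))$. We replace both bounds by the exact worst-case values, which are $n-1$ and
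\[
\rho(n,\alpha)=1+\frac{2(n-1)}{2+(n-1)\alpha}.
\]
Note that $\rho(n,0)=n$, whereas $\rho(n,\alpha)<1+2/\alpha$ for $\alpha>0$. So any fixed slack in the envy gives a constant $CoF$.

\subsection*{Our Contributions and Results}

All results concern FCMS graphs with nonnegative weights and $n\ge2$ agents. Running times count arithmetic operations and comparisons, once a minimum cost assignment is given.

\begin{itemize}
\item We begin with lower bounds. For every $\alpha\ge0$, there are instances with sufficiently many stages in which envy at most $(2+\alpha)M$ requires $n-1$ swaps and a $CoF$ arbitrarily close to $\rho(n,\alpha)$ [Theorem~\ref{thm:lower}].

\item We give the strongly polynomial \emph{Cap-Balance} algorithm [Theorem~\ref{thm:fast}].
\begin{itemize}
\item For every $\alpha\ge0$, it attains envy at most $(2+\alpha)M$ with $CoF\le\rho(n,\alpha)$.
\item For $0<\alpha\le1$, it uses $O(n\log(2/\alpha))$ swaps, whatever the number of stages.
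\end{itemize}

\item We prove that $n-1$ swaps always suffice for envy at most $2M$ [Theorem~\ref{thm:exist}].

\item Our main result is that envy at most $(2+\alpha)M$, at most $n-1$ swaps, and $CoF\le\rho(n,\alpha)$ are attainable together [Theorem~\ref{thm:main}]. The running time is:
\begin{itemize}
\item $O(n^4K^3(1+1/\alpha))$ for $\alpha>0$,
\item $O(n^4K^3M)$ for $\alpha\ge0$ and integer weights,
\item $(nK)^{O(\log n)}$ for $\alpha\ge0$ and arbitrary weights.
\end{itemize}
\end{itemize}

\section{Related Work}

The closest work is \cite{VDJ}, and we know of no later improvement of its bounds. For two agents, it obtains envy $2M$ with one swap and $CoF$ at most $2=\rho(2,0)$. It also notes that a sufficiently small $\alpha$ yields envy $2M$ when the weights are discretized, and proves that minimizing envy is NP-hard. Our Lemma~\ref{lem:swap} is its two-agent swap with the midpoint replaced by an arbitrary target. The idea of repeatedly halving the envy in excess of $2M$ also comes from that paper. Minimizing the heaviest path in a layered graph is studied as multi-level bottleneck assignment \cite{DKS}.

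B\'ar\'any and Grinberg \cite{BG} showed that a sequence of numbers in $[0,1]$ can be cut into any prescribed number of contiguous blocks whose sums differ by at most one. Theorem~\ref{thm:exist} is similar in spirit, but its blocks may be nested and must contain one node from every stage. Approximate equitability has also been studied for non-monotone valuations \cite{BLV} and under combinatorial constraints \cite{EPCC}.

Our topological tool is the convex equipartition theorem of Akopyan, Avvakumov and Karasev \cite{AAK}, whose prime power case is due to \cite{KHA,BZ}. Convex equipartitions have been rounded to partitions of finite point sets in \cite{BRSZ}. Equalizing the expected values of random bundles by a topological argument is used by Dupr\'e la Tour and Fujii \cite{DF}, and in the recent preprint \cite{BFD}. We work instead with the expected signed distance from a common interval of costs. Together with the nesting of the parts, this allows rounding without loss.

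On the algorithmic side, we use the standard interval decomposition of noncrossing partitions \cite{Kre}. We compress sets of partial sums in a way similar to approximation schemes for Subset Sum \cite{KMPS}. Strong polynomiality follows from a lemma of Goemans that appears in \cite{Rad}, whose short proof we include.

\section{Preliminaries}

An FCMS graph has stages $V_1,\dots,V_K$, where $K\ge2$, each with at least $n$ nodes. Any two nodes in consecutive stages are joined by an edge of nonnegative weight, and $M>0$ is the maximum weight. The graph is \emph{balanced} (BFCMS) if every stage has exactly $n$ nodes. A \emph{path} $P$ consists of one node from each stage, and $C(P)$ is the total weight of its edges. A \emph{solution} is a set of $n$ node-disjoint paths. We use the measures of \cite{VDJ}.

\begin{definition}[Cost, Envy and Cost of Fairness]
A solution $S$ has cost $C(S)=\sum_{P\in S}C(P)$ and envy $\envy(S)=\max_{P\in S}C(P)-\min_{P\in S}C(P)$. Its $CoF$ is $C(S)/C^*$, where $C^*$ is the minimum cost of a solution.
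\end{definition}

If $C^*=0$, a minimum cost solution has no envy, so we assume $C^*>0$.

\begin{definition}[Swap]
For $1\le t<K$, the swap at $t$ replaces two paths $(u_1,\dots,u_K)$ and $(v_1,\dots,v_K)$ by $(u_1,\dots,u_t,v_{t+1},\dots,v_K)$ and $(v_1,\dots,v_t,u_{t+1},\dots,u_K)$.
\end{definition}

A swap replaces two edges, and changing one node of a path replaces at most two. This gives the following.

\begin{observation}\label{obs:lip}
A swap increases the total cost by at most $2M$. The costs of two paths that differ in one node differ by at most $2M$.
\end{observation}

\subsubsection*{Minimum Cost Assignment}

Fix any minimum cost solution $S^*$, which can be found by a minimum cost flow computation, and let $\mu=C^*/n$. Swaps involve only the nodes of $S^*$. Hence, as in \cite{VDJ}, we delete all other nodes and work in a BFCMS graph. This preserves $C^*$ and keeps the weights in $[0,M]$, so all our guarantees carry over to the original graph.

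\section{Fair Assignment}

We first show what no algorithm can beat. We then match the lower bound on cost by an elementary method, and finally match the bounds on cost and swaps together.

\subsection{Lower Bounds}

Envy below $2M$ cannot be guaranteed for any $n\ge2$ and $K\ge3$. To see this, give weight $M$ to the edges incident to one node of $V_2$, and weight $0$ to all other edges. For the remaining bounds, we tune the parameters of an instance that \cite{VDJ} uses to study envy-minimizing solutions.

\begin{theorem}\label{thm:lower}
For all $n\ge2$, $\alpha\ge0$ and $\varepsilon>0$, there is a BFCMS graph in which every solution $S$ with $\envy(S)\le(2+\alpha)M$ satisfies
\[
C(S)\ge C^*+(2(n-1)-\varepsilon)M
\quad\text{and}\quad
C(S)\ge(\rho(n,\alpha)-\varepsilon)\,C^*.
\]
Moreover, at least $n-1$ swaps are needed to reach $S$ from any minimum cost solution.
\end{theorem}

\begin{proof}
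Let $0<\delta<1$ and $L=2+(n-1)\alpha+\delta$. Choose $K$ so that $\gamma=L/(K-1)<\delta/n$. Mark one node in each stage. An edge has weight $\gamma$, $1$ or $0$ according as two, one or none of its endpoints are marked. Thus $M=1$.

Between consecutive stages, a solution pays $\gamma$ if it joins the two marked nodes, and pays $2$ otherwise. So $C^*=L$, and a minimum cost solution has all marked nodes on one path.

Suppose that exactly $k$ paths of $S$ contain marked nodes. The owner of the marked node then changes at least $k-1$ times, so
\[
C(S)\ge L+(k-1)(2-\gamma)>2k+(n-1)\alpha .
\]
The other $n-k$ paths cost $0$. If $k\le n-1$, the envy bound gives $C(S)\le k(2+\alpha)$, a contradiction. Hence $k=n$ and $C(S)>2n+(n-1)\alpha$. Both cost bounds follow for small $\delta$. Finally, a swap increases the number of paths containing marked nodes by at most one.
\end{proof}

\subsection{A Targeted Swap for Two Agents}

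A single swap can bring one of the two agents into a prescribed interval of length $2M$.

\begin{lemma}\label{lem:swap}
Let $A$ and $B$ be disjoint paths with $C(A)>U$ and $C(B)\le U-M$. In $O(K)$ time one can find a swap of $A$ and $B$ that produces paths $H$ and $G$ with
\begin{gather*}
U-2M\le C(H)\le U,\\
C(A)+C(B)-U\le C(G)\le C(A)+C(B)-U+2M.
\end{gather*}
\end{lemma}

\begin{proof}
Let $a_t$ and $b_t$ be the weights of the $t$-th edges of $A$ and $B$. Put $D_t=\sum_{s<t}(a_s-b_s)$ and $d=U-M-C(B)$. Since $D_1=0\le d<D_K$, there is a $t$ with $D_t\le d<D_{t+1}$. Swap at $t$, and let $H$ be the new path that begins like $A$. If the new edges of $H$ and $G$ have weights $x$ and $y$, then
\begin{align*}
C(H)&=C(B)+D_t+(x-b_t)=C(B)+D_{t+1}+(x-a_t),\\
C(G)&=C(A)-D_t+(y-a_t)=C(A)-D_{t+1}+(y-b_t).
\end{align*}
Each difference in parentheses lies in $[-M,M]$. So $C(H)$ is within $M$ of $C(B)+d$, and $C(G)$ is within $M$ of $C(A)-d$. These are the stated bounds.
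\end{proof}

We call this a \emph{$U$-swap}.

\subsection{Cap-Balance Algorithm for $n$ Agents}

The algorithm first brings every agent below a carefully chosen cap. It then reduces the envy by swaps that respect the cap. The final cost is thus controlled by the cap, however many swaps follow. We use two subroutines.

\begin{description}
\item[$\mathrm{Cap}(U)$.] Start from $S^*$ with all paths active. While some active path $A$ costs more than $U$, perform a $U$-swap of $A$ with a cheapest active path $B$. Make $H$ inactive and keep $G$ active.
\item[$\mathrm{Sweep}(U)$.] While the current solution has paths $A$ and $B$ with $C(A)>U$ and $C(B)<U-2M$, perform a $U$-swap of them.
\end{description}

\begin{lemma}\label{lem:cap}
If $nU\ge C^*+2(n-1)M$, then $\mathrm{Cap}(U)$ is well defined and stops after $k\le n-1$ swaps, with every path costing at most $U$. If $k\ge1$, then $C^*>2M+k(U-2M)$.
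\end{lemma}

\begin{proof}
After $i$ swaps there are $r=n-i$ active paths. By Lemma~\ref{lem:swap}, every inactive path costs at most $U$, and the active paths have total cost at most
\[
C^*-i(U-2M)\le rU-2(r-1)M.
\]
If $r\ge2$, a cheapest active path costs at most $U-M$, so Lemma~\ref{lem:swap} applies whenever another swap is needed. If $r=1$, the active path costs at most $U$ and the procedure stops. Just before the $k$-th swap, some active path costs more than $U$. Hence $C^*-(k-1)(U-2M)>U$, which is the last claim.
\end{proof}

Call an instance \emph{cheap} if $C^*\le(2+n\alpha)M$.

\begin{lemma}\label{lem:cheap}
On a cheap instance, $\mathrm{Cap}((2+\alpha)M)$ uses at most $n-1$ swaps and gives envy at most $(2+\alpha)M$ and $CoF\le\rho(n,\alpha)$. On any other instance, every solution of cost at most $C^*+2(n-1)M$ has $CoF\le\rho(n,\alpha)$.
\end{lemma}

\begin{proof}
Being cheap is exactly the hypothesis of Lemma~\ref{lem:cap} for $U=(2+\alpha)M$. All final costs lie in $[0,U]$, which bounds the envy. If no swap is made, then $CoF=1$. If $k\ge1$ swaps are made, then $C^*>(2+k\alpha)M$, and
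\[
CoF\le1+\frac{2kM}{C^*}\le1+\frac{2k}{2+k\alpha}\le\rho(n,\alpha),
\]
because $2k/(2+k\alpha)$ increases with $k$. The second claim follows from $C^*>(2+(n-1)\alpha)M$.
\end{proof}

\begin{lemma}\label{lem:sweep}
$\mathrm{Sweep}(U)$ makes at most $n-1$ swaps. It neither increases the largest path cost nor decreases the smallest. When it stops, all costs are at most $U$, or all are at least $U-2M$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:swap}, both new costs lie between $C(B)$ and $C(A)$, and one lies in $[U-2M,U]$. So each swap reduces the number of paths with cost outside this interval, and each swap needs two such paths. The last claim is the stopping condition.
\end{proof}

\noindent\textbf{Algorithm \emph{Cap-Balance}.}
\begin{enumerate}
\item Run $\mathrm{Cap}(U_0)$, where $U_0=\max\{(2+\alpha)M,\ \mu+2M(1-1/n)\}$.
\item If the envy exceeds $(2+\alpha)M$, run $\mathrm{Sweep}(\mu)$.
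\item While the envy exceeds $(2+\alpha)M$, run $\mathrm{Sweep}\bigl(\frac{c_{\max}+c_{\min}}2+M\bigr)$, where $c_{\max}$ and $c_{\min}$ are the current extreme path costs.
\end{enumerate}

\begin{theorem}\label{thm:fast}
For every $\alpha\ge0$, Cap-Balance runs in strongly polynomial time. It returns a solution $S$ in which every path costs at most $U_0$, and
\begin{equation}\label{eq:goal}
\envy(S)\le(2+\alpha)M,\qquad
C(S)\le\min\{C^*+2(n-1)M,\ \rho(n,\alpha)\,C^*\}.
\end{equation}
For $0<\alpha\le2$, it makes at most $(n-1)\bigl(2+\lceil\log_2(2/\alpha)\rceil\bigr)$ swaps.
\end{theorem}

\begin{proof}
On a cheap instance, $U_0=(2+\alpha)M$. The algorithm then stops after Step~1, and the claims follow from Lemmas~\ref{lem:cap} and~\ref{lem:cheap} and Observation~\ref{obs:lip}.

Otherwise, $nU_0=C^*+2(n-1)M$. By Lemmas~\ref{lem:cap} and~\ref{lem:sweep}, no path costs more than $U_0$ at any time after Step~1. So $C(S)\le nU_0$, and Lemma~\ref{lem:cheap} gives the other bound on cost. It remains to count the iterations of Step~3.

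After $\mathrm{Sweep}(\mu)$, all costs are at least $\mu-2M$, or all are at most $\mu$. In the latter case they all equal $\mu$, since no solution costs less than $C^*$. In both cases the envy is at most $4M$. By Lemma~\ref{lem:sweep}, an iteration of Step~3 reduces envy $\envy$ to at most $\envy/2+M$, so it at least halves the excess $\envy-2M$. This proves the bound on swaps.

For a bound valid for all $\alpha\ge0$, we use Goemans' argument \cite{Rad}. Let $e_1,\dots,e_q>0$ be the excesses at the start of the first $q$ iterations. Let $z\in\R^p_{\ge0}$ list the edge weights and the number $2M$, so that $p=n^2(K-1)+1$. Then $e_i=y_i\cdot z$ for some $y_i\in\{-1,0,1\}^p$. The polyhedron
\[
\{z'\ge0:\ y_q\cdot z'\ge1,\ \ (y_i-2y_{i+1})\cdot z'\ge0\text{ for }i<q\}
\]
contains $z/e_q$ and contains no line, so it has a vertex $z'$. By Cramer's rule, the coordinates of $z'$ are at most $3^pp!$. Therefore $2^{q-1}\le y_1\cdot z'\le p\,3^pp!$, and $q=O(p\log p)$. Each iteration takes $O(n(n+K))$ time. All numbers used come from short sums of input weights and divisions by $2$ or $n$, so their sizes remain polynomial.
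\end{proof}

\subsection{Envy $2M$ with $n-1$ Swaps}

To minimize the number of swaps, we choose them all at once. List the paths of $S^*$ one after another, giving the number $(i-1)K+j$ to the stage-$j$ node of the $i$-th path. The nodes are now $1,\dots,N$, where $N=nK$, and the stage of a node is determined by its residue modulo $K$.

\begin{definition}[Nested Partition]
A partition of an interval of integers into blocks of size $K$ is \emph{nested} if there are no $v_1<v_2<v_3<v_4$ with $v_1,v_3$ in one block and $v_2,v_4$ in another.
\end{definition}

These are the noncrossing partitions with blocks of size $K$. A \emph{gap} of a block is the set, possibly empty, of integers strictly between two consecutive elements of the block.

\begin{lemma}\label{lem:nested}
Every block of a nested partition is a path. Every nested partition of $\{1,\dots,N\}$ is a solution that can be reached from $S^*$ by at most $n-1$ swaps.
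\end{lemma}

\begin{proof}
A block that meets a gap of another block lies inside that gap. So every gap is a union of blocks, and its size is divisible by $K$. Consecutive elements of a block therefore differ by $1$ modulo $K$, and the block has one node in each stage.

We prove the second claim by induction on $n$, for any list of $n$ disjoint paths. The case $n=1$ is trivial. A block of smallest span has only empty gaps, so it consists of $K$ consecutive numbers. If it is a path of the list, remove it. Otherwise, it consists of the last $K-t$ nodes of some path $i$ and the first $t$ nodes of path $i+1$. Swapping these paths at $t$ produces the block and one other path. Remove the block, and put the other path in place of paths $i$ and $i+1$. In both cases, the new list has $n-1$ paths and keeps the remaining nodes in their old order, so induction applies.
\end{proof}

\begin{theorem}\label{thm:exist}
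Some nested partition of $\{1,\dots,N\}$ has envy at most $2M$. In particular, envy at most $2M$ can be reached from $S^*$ by at most $n-1$ swaps.
\end{theorem}

We find a fractional nested partition and then round it. Let
\[
\Delta=\Bigl\{x\in\R^N_{\ge0}:\ \sum_{v\in V_j}x_v=1\text{ for every }j\Bigr\}.
\]
For $x\in\Delta$, let $P_x$ be the random path that picks node $v$ with probability $x_v$, independently across stages. With $c^+=\max\{c,0\}$, define
\[
F(x,\tau)=\mathbb{E}\bigl[(C(P_x)-\tau-2M)^+-(\tau-C(P_x))^+\bigr].
\]
This is the expected signed distance of the cost from $[\tau,\tau+2M]$. It is continuous in $(x,\tau)$ and nonincreasing in $\tau$. Its key property is that, at a zero of $F$, an agent can reach this interval even if one of its nodes is dictated by others.

\begin{lemma}\label{lem:one}
Suppose that $F(x,\tau)=0$ and $x_v>0$. Then some path through $v$, contained in $\supp x$, has cost in $[\tau,\tau+2M]$.
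\end{lemma}

\begin{proof}
Call a path \emph{low} if it costs less than $\tau$, and \emph{high} if it costs more than $\tau+2M$. By Observation~\ref{obs:lip}, a low path and a high path cannot differ in just one node.

The paths through $v$ within $\supp x$ are connected under changes of one node. So if the claim fails, they are all high or all low. Suppose they are all high. Every other path within $\supp x$ differs from one of them in a single node, and hence is not low. Thus $P_x$ is never low and is high with positive probability, which gives $F(x,\tau)>0$. The other case gives $F(x,\tau)<0$ in the same way.
\end{proof}

Represent node $v$ by the \emph{cell} $[v-1,v]$. A \emph{fractional nested partition} is a family of nonnegative Borel measures $\nu_1,\dots,\nu_n$ on $[0,N]$ such that:
\begin{enumerate}
\item[(a)] each $\nu_i$ has mass $K$, and $\sum_i\nu_i$ is Lebesgue measure;
\item[(b)] for $i\ne h$, there are no $s_1<s_2<s_3<s_4$ with $s_1,s_3\in\supp\nu_i$ and $s_2,s_4\in\supp\nu_h$.
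\end{enumerate}
Write $x^i_v=\nu_i([v-1,v])$. Let $l_i$ and $r_i$ be the least and greatest points of $\supp\nu_i$, and let $T_i=\{h:\supp\nu_h\subseteq[l_i,r_i]\}$. Note that $i\in T_i$.

\begin{lemma}\label{lem:structure}
The agents of a fractional nested partition can be numbered so that, for every $i$:
\begin{enumerate}
\item[(i)] $T_i\subseteq\{i,\dots,n\}$;
\item[(ii)] $\sum_{h\in T_i}\nu_h$ is Lebesgue measure on $[l_i,r_i]$, and so $r_i-l_i=|T_i|K$;
\item[(iii)] $x^i\in\Delta$.
\end{enumerate}
\end{lemma}

\begin{proof}
The measures have no atoms, so their supports have no isolated points. If $l_i=l_h$ with $i\ne h$, both supports accumulate at this point from the right, which violates (b). Numbering the agents so that $l_1<\dots<l_n$ gives (i).

Let $h\notin T_i$, so that $\supp\nu_h$ has a point outside $[l_i,r_i]$. If it also had a point in $(l_i,r_i)$, these two points would alternate with $l_i$ and $r_i$, violating (b). So $\nu_h([l_i,r_i])=0$, and (ii) follows from (a).

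The cells of a stage $j$ recur with period $K$. Hence (ii) gives $\sum_{h\in T_i}\sum_{v\in V_j}x^h_v=|T_i|$. Now (iii) follows from (i) by downward induction on $i$.
\end{proof}

We use the following result. A \emph{convex body} is a compact convex set with nonempty interior.

\begin{equipartition}[{\cite[Theorem 1.1 and the two paragraphs following it]{AAK}}]
Let $Q\subset\R^2$ be a convex body, let $\lambda$ be a finite measure on $Q$ with positive density, and let $f$ be a real function on planar convex bodies that is continuous in the Hausdorff metric. For every integer $n\ge2$, the body $Q$ is a union of convex bodies $Q_1,\dots,Q_n$ with disjoint interiors such that $\lambda(Q_1)=\dots=\lambda(Q_n)$ and $f(Q_1)=\dots=f(Q_n)$.
\end{equipartition}

\begin{lemma}\label{lem:frac}
There are a fractional nested partition and a number $\tau$ with $F(x^i,\tau)=0$ for all $i$.
\end{lemma}

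\begin{proof}
Let $Q$ be the closed unit disk. Place $[0,N]$ on its boundary by the injective map $\zeta(s)=(\cos(\pi s/N),\sin(\pi s/N))$, and let $\lambda$ be the image of Lebesgue measure. Choose measures $\lambda_m$ on $Q$, with positive continuous densities and mass $N$, that converge weakly to $\lambda$. Let $Z_v$ be the sector spanned by the centre and the arc $\zeta([v-1,v])$. For a convex body $R$, put
\[
z^m(R)=\bigl(\lambda_m(R\cap Z_v)\bigr)_{v=1}^N .
\]
This is continuous in $R$, because $\lambda_m$ has bounded density.

For $x\in\Delta$, the function $\tau\mapsto F(x,\tau)-\tau/m$ is strictly decreasing. It is positive at $-2M$ and negative at $(K-1)M$. Let $g_m(x)$ be its unique zero. The function $g_m$ is bounded and has a closed graph, so it is continuous. Let $\proj:\R^N\to\Delta$ be the nearest-point map, which is also continuous.

Apply the Equipartition Theorem to $\lambda_m$ and $f=g_m\circ\proj\circ z^m$. We obtain parts $Q^m_1,\dots,Q^m_n$, each of mass $K$, and a number $\tau_m\in[-2M,(K-1)M]$ such that
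\begin{equation}\label{eq:approx}
F\bigl(\proj z^m(Q^m_i),\,\tau_m\bigr)=\tau_m/m\qquad\text{for all }i.
\end{equation}
Pass to a subsequence along which $\tau_m\to\tau$ and, for each $i$, the restriction of $\lambda_m$ to $Q^m_i$ converges weakly. The limits have mass $K$ and sum to $\lambda$. So they are the images under $\zeta$ of measures $\nu_i$ that satisfy (a).

If $s\in\supp\nu_i$, then any open neighbourhood of $\zeta(s)$ meets $Q^m_i$ in positive $\lambda_m$-measure for all large $m$. It therefore contains an interior point of $Q^m_i$. Suppose that $s_1,\dots,s_4$ violate (b). The chords $\zeta(s_1)\zeta(s_3)$ and $\zeta(s_2)\zeta(s_4)$ cross, and they still cross after a small perturbation of their endpoints. By convexity, the interiors of $Q^m_i$ and $Q^m_h$ then meet for large $m$, a contradiction. So (b) holds, and $x^i\in\Delta$ by Lemma~\ref{lem:structure}.

The boundary of $Z_v$ relative to $Q$ consists of two radii and has $\lambda$-measure zero. Hence $z^m(Q^m_i)\to x^i=\proj x^i$. Taking limits in \eqref{eq:approx} gives $F(x^i,\tau)=0$.
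\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exist}]
Take the measures and the number $\tau$ from Lemma~\ref{lem:frac}, with the agents numbered as in Lemma~\ref{lem:structure}. For each stage $j$, the matrix $(x^i_v)_{i\le n,\,v\in V_j}$ is doubly stochastic. By the Birkhoff--von Neumann theorem, every positive entry of a doubly stochastic matrix lies in a perfect matching of positive entries.

Start with any perfect matching of positive entries in each stage. This assigns disjoint paths to the agents. We process the agents in the order $1,\dots,n$, always using only positive entries. In step $i$, we bring the cost of agent $i$ into $[\tau,\tau+2M]$ without changing the path of any earlier agent.

Let $\sigma$ be the stage of the node $\lfloor l_i\rfloor+1$, and consider a stage $j\ne\sigma$. Since $r_i-l_i$ is a multiple of $K$, neither $l_i$ nor $r_i$ is interior to a cell of stage $j$. Let $V'_j$ be the set of nodes of $V_j$ whose cells lie in $[l_i,r_i]$. By Lemma~\ref{lem:structure}(ii), a positive entry $x^h_v$ with $v\in V_j$ has $h\in T_i$ if and only if $v\in V'_j$. So the submatrix indexed by $T_i\times V'_j$ is doubly stochastic, and the current matching pairs $T_i$ with $V'_j$.

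Let $v$ be the current node of agent $i$ in stage $\sigma$. Lemma~\ref{lem:one} gives a path $P\subseteq\supp x^i$ through $v$ with cost in $[\tau,\tau+2M]$. In each stage $j\ne\sigma$, rematch $T_i$ with $V'_j$ along positive entries so that agent $i$ receives the node of $P$. Agent $i$ now holds $P$, and by Lemma~\ref{lem:structure}(i) no earlier agent is affected.

After step $n$, all costs lie in $[\tau,\tau+2M]$. If node $v$ belongs to agent $i$, then $x^i_v>0$, so we can choose a point $s_v\in(v-1,v)\cap\supp\nu_i$. These points increase with $v$. By (b), the paths form a nested partition, and Lemma~\ref{lem:nested} bounds the number of swaps.
\end{proof}

\subsection{Computing the Swaps}

Although Theorem~\ref{thm:exist} is proved topologically, nested partitions can be searched by dynamic programming. The search is efficient because the permitted interval of costs is at least as wide as two edges.

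\begin{lemma}\label{lem:dp}
Given $\tau$ and $\omega\ge2M$, one can find in $O(n^4K^3)$ time a nested partition of $\{1,\dots,N\}$ with all costs in $[\tau,\tau+\omega]$, or decide that none exists.
\end{lemma}

\begin{proof}
Call an interval of nodes \emph{good} if it has a nested partition with all costs in $[\tau,\tau+\omega]$. The empty interval is good. There are at most $n^2K$ nonempty intervals of size divisible by $K$, and we process them in order of size.

Let $I$ be such an interval, with first element $u$. Consider a set $P=\{q_1<\dots<q_K\}\subseteq I$ with $q_1=u$. Its \emph{holes} are its gaps and the part of $I$ after $q_K$. Call $P$ \emph{admissible} if all its holes are good; it is then a path. The interval $I$ is good exactly when $\tau$ belongs to
\[
W(I)=\bigcup_{P\text{ admissible}}[C(P)-\omega,\ C(P)].
\]

For $q'\equiv q+1\pmod K$, let $w(q,q')$ be $0$ if $q\in V_K$, and the weight of the edge $qq'$ otherwise. Then $C(P)=\sum_{r<K}w(q_r,q_{r+1})+w(q_K,u)$. For $q\in I$ with $q\equiv u+r-1\pmod K$, define sets $W_r(q)$ as follows. Put $W_1(u)=[-\omega,0]$ and $W_1(q)=\emptyset$ for $q\ne u$, and let
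\[
W_{r+1}(q')=\bigcup_{\substack{q<q'\\ \{q+1,\dots,q'-1\}\text{ good}}}\bigl(W_r(q)+w(q,q')\bigr).
\]
Then $W(I)$ is the union of the sets $W_K(q)+w(q,u)$ over those $q$ for which the part of $I$ after $q$ is good.

Each of these sets is a union of intervals of length $\omega$ inside $[-\omega,(K-1)M]$. So it has at most $K$ components, and two such sets can be merged in $O(K)$ time. There are $O(n^2K)$ merges for each $I$, which gives $O(n^4K^3)$ time in total. Backtracking recovers the partition.
\end{proof}

We can now state the main result.

\begin{theorem}\label{thm:main}
Let $S^*$ be a minimum cost solution for $n\ge2$ agents in an FCMS graph with weights in $[0,M]$, and let $\alpha\ge0$. At most $n-1$ swaps turn $S^*$ into a solution $S$ with
\[
\envy(S)\le(2+\alpha)M,\qquad
C(S)\le\min\{C^*+2(n-1)M,\ \rho(n,\alpha)\,C^*\}.
\]
The swaps can be found:
\begin{enumerate}
\item[(i)] in $O(n^4K^3(1+1/\alpha))$ time, if $\alpha>0$;
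\item[(ii)] in $O(n^4K^3M)$ time, if the weights are integers;
\item[(iii)] in $(nK)^{O(\log n)}$ time, in all cases.
\end{enumerate}
\end{theorem}

\begin{proof}
Any $n-1$ swaps add at most $2(n-1)M$ to the cost. On a cheap instance, Lemma~\ref{lem:cheap} thus gives the result in $O(n(n+K))$ time. On any other instance, Lemmas~\ref{lem:cheap} and~\ref{lem:nested} show that it suffices to find a nested partition with envy at most $(2+\alpha)M$. The proof of Lemma~\ref{lem:nested} then supplies the swaps.

The partition in Theorem~\ref{thm:exist} has average path cost in $[\mu,\mu+2M]$ and envy at most $2M$. So its smallest path cost $c$ lies in $[\mu-2M,\mu+2M]$.

For (i), apply Lemma~\ref{lem:dp} with $\omega=(2+\alpha)M$ and $\tau=\mu-2M+k\alpha M$, for every integer $0\le k\le4/\alpha$. One of these values satisfies $\tau\le c<\tau+\alpha M$, and that call succeeds. For (ii), $c$ is an integer, so we take $\omega=2M$ and try every integer $\tau\in[\mu-2M,\mu+2M]$. For (iii), we take $\omega=2M$ and run the dynamic program for all $\tau$ at once, as shown in Appendix~\ref{app:quasi}.
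\end{proof}

By Theorem~\ref{thm:lower}, none of the quantities $n-1$, $2(n-1)M$ and $\rho(n,\alpha)$ can be reduced, for any $n$ and $\alpha$, in a bound that holds for all $K$.

\subsection{A Note on Minimax Share (MMS)}

Let $\mathrm{MMS}$ be the minimum, over all solutions, of the largest path cost. In \cite{VDJ}, every agent is guaranteed a cost of at most $\mathrm{MMS}+O(M\log(K/\alpha))$. Since $\mathrm{MMS}\ge\mu$, Theorem~\ref{thm:fast} with $\alpha=0$ improves this to $\mathrm{MMS}+2M$, together with envy at most $2M$ and in strongly polynomial time.

\section{Conclusion}

This paper determined what bounded envy costs in the worst case on FCMS graphs with nonnegative weights. Envy at most $(2+\alpha)M$ can require $n-1$ swaps and a factor approaching $\rho(n,\alpha)$ in total cost, and it never requires more. The bound on cost is attained in strongly polynomial time.

One computational question remains open. For $\alpha=0$ and arbitrary weights, our algorithm with $n-1$ swaps is only quasi-polynomial, and we do not know whether polynomial time is possible. It would also be interesting to find an elementary proof of Theorem~\ref{thm:exist}, and to determine the worst-case $CoF$ for each fixed number of stages.

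\appendix

\section{Proof of the Quasi-Polynomial Running Time}\label{app:quasi}

We prove Theorem~\ref{thm:main}(iii), using the notation of Lemma~\ref{lem:dp} with $\omega=2M$. All intervals of nodes below have size divisible by $K$. Let $\Gamma(I)$ be the set of $\tau$ for which $I$ is good. Then $\Gamma(\emptyset)=\R$, and every other $\Gamma(I)$ is a finite union of closed intervals, some of which may be single points. By Theorem~\ref{thm:exist}, $\Gamma(\{1,\dots,N\})$ is nonempty. It suffices to compute this set and apply Lemma~\ref{lem:dp} to one of its points.

\paragraph{The algorithm.}
Process the intervals $I$ in order of size. Let $\Lambda$ be the set of boundary points of the sets $\Gamma$ computed so far. It divides $\R$ into $2|\Lambda|+1$ pieces, each a point or an open interval. On each piece, the family of admissible blocks for $I$ does not depend on $\tau$. So one run of the recurrence in Lemma~\ref{lem:dp} computes $W(I)$ for the whole piece, and $\Gamma(I)$ agrees with $W(I)$ there. The total time is polynomial in $n$, $K$ and the final size of $\Lambda$.

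\paragraph{The number of boundary points.}
Let $\Lambda_m$ be the set of boundary points of all $\Gamma(I)$ with $|I|\le mK$, so that $\Lambda_0=\emptyset$. Fix $m\ge1$, and put $m'=\lfloor m/2\rfloor$.

Let $0<|I|\le mK$, and let $J$ be a proper subinterval of $I$, possibly empty. Define $\Gamma'(I,J)$ as the set of $\tau$ for which some block $P\subseteq I$, starting at the first element of $I$, has the following properties:
\begin{itemize}
\item $J$ is empty or is a hole of $P$;
\item every other hole of $P$ is good and has size at most $m'K$;
\item $C(P)\in[\tau,\tau+2M]$.
\end{itemize}
At most one hole of a block has size greater than $m'K$. Hence
\[
\Gamma(I)=\bigcup_J\bigl(\Gamma(J)\cap\Gamma'(I,J)\bigr).
\]
By induction on $|I|$, with $m$ fixed, every point of $\Lambda_m$ is therefore a boundary point of one of the sets $\Gamma'(I,J)$.

On each component of $\R\setminus\Lambda_{m'}$, the family of blocks with the first two properties is fixed. On that component, $\Gamma'(I,J)$ agrees with a fixed union of intervals $[C(P)-2M,C(P)]$, which has at most $2K$ boundary points. So $\Gamma'(I,J)$ has at most $|\Lambda_{m'}|+2K(|\Lambda_{m'}|+1)$ boundary points. There are at most $(n^2K+1)^2$ pairs $(I,J)$, and thus
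\[
|\Lambda_m|+1\le(n^2K+1)^2(2K+1)\bigl(|\Lambda_{\lfloor m/2\rfloor}|+1\bigr).
\]
Iterating gives $|\Lambda_n|=(nK)^{O(\log n)}$, as required. \qed

\end{document}
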